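# SHORT PROOFS OF EXISTENCE AND GENERICITY FOR EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give short, self-contained proofs of the two principal theorems of Birbil, Bouza, Frenk and Still on equilibrium constrained optimization problems. The first states that an equilibrium constraint on a nonempty closed convex subset of $\mathbb{R}^m$ is solvable under upper semicontinuity, proper quasimonotonicity and a compactness-type condition. We obtain it from a partition of unity and one integration by parts, without using the KKM lemma, Sperner's lemma or a fixed point theorem. The second states that the feasible set of a linear problem with $n$ upper level variables is generically a finite (possibly empty) union of polyhedra of dimension $n$. We obtain it from the nonvanishing of a single polynomial. The same proof shows that only the right-hand sides need to be generic.

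KEYWORDS. Equilibrium problems, existence of feasible points, KKM mappings, Jacobian determinants, linear equilibrium constraints, genericity.

## 1. INTRODUCTION

In an *equilibrium constrained optimization problem* (ECOP), one group of variables has to solve an equilibrium problem whose data depend on the other group. With $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^m$, the model studied by Birbil, Bouza, Frenk and Still [1] reads

$$\begin{array}{ll}\min\limits_{x,y} & f(x,y)\\ \text{s.t.} & (x,y)\in Z,\quad y\in K(x),\\ & \phi(x,y,v)\ge 0,\quad \forall v\in K(x).\end{array}\tag{1.1}$$

That paper has two principal results. Its Theorem 2 gives conditions under which the equilibrium constraints have a solution. Its Theorem 3 describes the generic feasible set of a linear ECOP. We prove both at full strength and use no result of [1]. The definitions and three textbook facts that we need are collected in Appendix A.

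The existence theorem is a finite dimensional case of a theorem of Fan [4]. It implies Brouwer's fixed point theorem (see Remark 1), so quoting Brouwer's theorem or the KKM lemma leaves its main difficulty outside the proof. We give the whole argument. It combines Browder's use of a partition of unity [2] with the Jacobian method of Dunford and Schwartz [3]. The gain comes from working throughout with smooth, compactly supported functions on all of $\mathbb{R}^m$. No approximation, retraction, boundary integral or change of variables is then needed.

For the genericity theorem, the proof in [1] asserts that several structured matrices, among them a Schur complement, generically have full rank. We replace all these assertions by one observation: for generic data, every solvable system of active constraints has independent rows. For related genericity results we refer to [13] (linear bilevel problems) and [12] (the linear independence constraint qualification under complementarity constraints).

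Section 2 treats existence and Section 3 treats genericity. Remarks at the end of each section compare the proof with earlier ones.

## 2. EXISTENCE OF FEASIBLE POINTS

Fix $x$, and write $C:=K(x)$ and $\phi_x(y,v):=\phi(x,y,v)$. The solution set of the equilibrium constraints is

$$V(\phi_x,C):=\bigcap_{v\in C}\Phi(v),\qquad\text{where}\quad \Phi(v):=\{y\in C:\phi_x(y,v)\ge0\}.$$

Below, *smooth* means infinitely differentiable, $|\cdot|$ is the Euclidean norm, and $\nabla u=(\partial_ju_i)_{i,j}$ is the Jacobian matrix of $u$. We start with a classical identity.

**Lemma 1.** *If $u:\mathbb{R}^m\to\mathbb{R}^m$ is smooth and has compact support, then $\int_{\mathbb{R}^m}\det\nabla u=0$.*

*Proof.* Write $\det\nabla u=\sum_\sigma\operatorname{sign}(\sigma)\prod_i\partial_{\sigma(i)}u_i$, where $\sigma$ runs over the permutations of $\{1,\dots,m\}$. In each term, remove the derivative from $u_1$ by integration by parts. This gives

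$$\int\det\nabla u=-\sum_{j=2}^m\int u_1\sum_\sigma\operatorname{sign}(\sigma)\,\big(\partial_{\sigma(1)}\partial_{\sigma(j)}u_j\big)\prod_{i\ne1,j}\partial_{\sigma(i)}u_i .$$

Exchanging the values $\sigma(1)$ and $\sigma(j)$ reverses the sign of $\sigma$ and leaves the other factors unchanged. Hence each inner sum is zero. □

**Theorem 1** ([1, Theorem 2]). *Let $C\subseteq\mathbb{R}^m$ be nonempty, closed and convex. Let $y\mapsto\phi_x(y,v)$ be upper semicontinuous on $C$ for every $v\in C$, and let $\phi_x$ be properly quasimonotone on $C$ (see Definitions A.1 and A.2). If there are compact sets $B,S\subseteq C$ with*

$$\inf_{v\in B}\phi_x(y,v)<0\qquad\text{for all }y\in C\setminus S,\tag{2.1}$$

*then $V(\phi_x,C)\neq\emptyset$.*

*Proof.* After a translation we may assume that $0\in C$. Suppose that $V(\phi_x,C)=\emptyset$. Then the open sets $U(v):=\mathbb{R}^m\setminus\Phi(v)$, $v\in C$, cover $C$. Finitely many of them cover $S$, and by (2.1) those with $v\in B$ cover $C\setminus S$. So, for $r$ large enough, the compact convex set $D:=\{v\in C:|v|\le r\}$ is covered by the sets $U(v)$ with $v\in D$.

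By Fact A.1 there are points $v_1,\dots,v_k\in D$ and smooth functions $w_i\ge0$ with compact support in $U(v_i)$, such that $\sum_iw_i\le1$ on $\mathbb{R}^m$, with equality on $D$. Define

$$g(y):=\sum_{i=1}^kw_i(y)\,v_i,\qquad y\in\mathbb{R}^m.$$

Since $0\in D$, all values of $g$ lie in $D$. A fixed point $y$ of $g$ would therefore lie in $D$ and be a convex combination of those $v_i$ with $w_i(y)>0$. Each of these satisfies $\phi_x(y,v_i)<0$, contrary to proper quasimonotonicity. Hence $g$ has no fixed point.

Choose $R>0$ such that $g(y)=0$ for $|y|\ge R$. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,R]$ and to $0$ on $[R+1,\infty)$. The mapping

$$u(y):=\chi(|y|)\,\frac{y-g(y)}{|y-g(y)|}\tag{2.2}$$

is smooth and has compact support. We compute its Jacobian determinant.

- For $|y|<R$ we have $|u|^2=1$. Differentiation gives $u^T\nabla u=0$, and so $\det\nabla u=0$.
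- For $t:=|y|>R$ we have $u(y)=\chi(t)\,y/t$. Thus $\nabla u(y)$ multiplies $y$ by $\chi'(t)$ and every vector orthogonal to $y$ by $\chi(t)/t$. Consequently,
$$\det\nabla u(y)=\chi'(t)\Big(\frac{\chi(t)}{t}\Big)^{m-1}=\frac{(\chi^m)'(t)}{m\,t^{m-1}}\le0 .$$

Since $\chi^m$ falls from $1$ to $0$, the last inequality is strict on a nonempty open set. Hence $\int\det\nabla u<0$, which contradicts Lemma 1. □

**Remark 1.** Let $C$ be nonempty, compact and convex, and let $h:C\to C$ be continuous. The function $\phi_x(y,v)=\langle y-h(y),v-y\rangle$ is affine in $v$ and vanishes at $v=y$, so it is properly quasimonotone. Theorem 1 with $B=S=C$ gives a point $y\in V(\phi_x,C)$, and the choice $v=h(y)$ shows that $h(y)=y$. Thus every complete proof of Theorem 1 also proves Brouwer's theorem.

**Remark 2.** The proof in [1] quotes the KKM lemma, transfers it to set valued mappings, and then applies the finite intersection property twice. The other standard route [2] builds a continuous mapping like $g$ and quotes Brouwer's theorem. Either route has to be completed by a proof of the quoted result. The short proofs known to us are of three kinds.

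- Combinatorial proofs, such as the one through Sperner's lemma and those in [9] and [14], need a counting or path-following argument on a grid, followed by a passage to the limit.
- The proofs of Milnor [8], Rogers [10] and Krylov [5] show that small perturbations of the identity are diffeomorphisms, identify their images, and apply the change of variables formula.
- The proofs of Dunford and Schwartz [3], Kulpa [6] and Lax [7] are the closest to ours. They use the cancellation in Lemma 1 to evaluate Jacobian integrals of mappings with prescribed boundary behaviour.

The analytic proofs also approximate a continuous mapping by smooth ones, and the result must then be transferred from a ball to a convex set. Above, $g$ is smooth and globally defined from the start, and the cutoff in (2.2) removes the boundary. Only the compactly supported identity of Lemma 1 remains. The ingredients are classical, and the cutoff may well be folklore. Our contribution is their combination into a direct proof.

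## 3. THE GENERIC FEASIBLE SET OF A LINEAR ECOP

We now use the notation of [1, Section 5], in which $B$ and $C$ denote matrices. Let $z=(x,y)\in\mathbb{R}^{n+m}$. The matrix $A$ has rows $a_i$, $i\in I=\{1,\dots,p\}$, and $B$ has rows $b_j=(b_j^1,b_j^2)\in\mathbb{R}^n\times\mathbb{R}^m$, $j\in J=\{1,\dots,q\}$. The matrix $B^2$ has rows $b_j^2$, and $C$ is of size $m\times(n+m)$. With the active index sets $I(z):=\{i:a_iz=\alpha_i\}$ and $J(z):=\{j:b_jz=\beta_j\}$, the linear problem is

$$(L_{\rm ECOP})\qquad\begin{array}{ll}\min & cz\\ \text{s.t.} & Az\le\alpha,\quad Bz\le\beta,\\ & Cz+\gamma+\sum_{j\in J(z)}\lambda_jb_j^2=0,\\ & \lambda_j\ge0,\quad j\in J(z).\end{array}$$

Let $\mathcal F$ be the projection of its feasible set onto the $z$-space.

**Genericity.** For fixed $(n,m,p,q)$, let $\mathcal P$ be the Euclidean space of all data $P=(c,A,B,\alpha,\beta,C,\gamma)$. More generally, we allow any of the entries of $c,A,B,C$ to be frozen at arbitrary values, and $\mathcal P$ is then the space of the remaining entries. The entries of $\alpha,\beta,\gamma$ are always free. A subset of $\mathcal P$ is *generic* if it is open and its complement has measure zero.

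Every minor of the matrix

$$M:=\begin{pmatrix}A&0&\alpha\\ B&0&\beta\\ C&(B^2)^T&-\gamma\end{pmatrix}$$

is a polynomial on $\mathcal P$. Let $\pi$ be the product of those minors that are not the zero polynomial. We never need to know which minors these are. By Fact A.2, the set

$$\mathcal P_0:=\{P\in\mathcal P:\pi(P)\ne0\}$$

is generic.

**Lemma 2.** *Let $P\in\mathcal P_0$, $I_0\subseteq I$ and $J_0,L\subseteq J$. If the system*

$$a_iz=\alpha_i\ \ (i\in I_0),\qquad b_jz=\beta_j\ \ (j\in J_0),\qquad Cz+\sum_{j\in L}\lambda_jb_j^2=-\gamma\tag{3.1}$$

*has a solution $(z,\lambda)$, then its coefficient matrix has linearly independent rows.*

*Proof.* The augmented matrix $(N\ \ r)$ of (3.1) is a submatrix of $M$. Suppose that, at $P$, the rank $k$ of $N$ is smaller than its number of rows. Take a minor $\Delta$ of $N$ of order $k$ with $\Delta(P)\neq0$, where $\Delta:=1$ if $k=0$. Border it with one further row $i$ and with the column $r$.

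Up to sign, $r_i$ is a coordinate of $\mathcal P$ that occurs in no other entry of $M$. Its coefficient in the bordered minor is $\pm\Delta$. So the bordered minor is not the zero polynomial and, being a factor of $\pi$, does not vanish at $P$. Thus $\operatorname{rank}(N\ \ r)>\operatorname{rank}N$, and (3.1) has no solution. □

With no entries frozen, the next result is Theorem 3 of [1].

**Theorem 2.** *For every $P$ in the generic set $\mathcal P_0$, the set $\mathcal F$ is a finite union of polyhedra of dimension $n$ (the empty union if the problem is infeasible).*

*Proof.* For $L\subseteq J$, let $H_L$ be the set of all $(z,\lambda)\in\mathbb{R}^{n+m}\times\mathbb{R}^L$ that satisfy

$$b_jz=\beta_j\ \ (j\in L),\qquad Cz+\sum_{j\in L}\lambda_jb_j^2=-\gamma.\tag{3.2}$$

Let $\Pi_L$ be the polyhedron cut out of $H_L$ by

$$Az\le\alpha,\qquad b_jz\le\beta_j\ \ (j\notin L),\qquad\lambda\ge0,\tag{3.3}$$

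and let $F_L\subseteq\mathcal F$ be its projection onto the $z$-space. There are finitely many sets $L$. It therefore suffices to place each $z_0\in\mathcal F$ in some $F_L$ that is a polyhedron of dimension $n$.

By Fact A.3 there are $L\subseteq J(z_0)$ and $\lambda_0\in\mathbb{R}^L$ with positive components, such that $(z_0,\lambda_0)\in\Pi_L$ and the vectors $b_j^2$, $j\in L$, are linearly independent. The point $(z_0,\lambda_0)$ solves (3.1) with $I_0=I(z_0)$ and $J_0=J(z_0)$. By Lemma 2 the rows of that system are independent. They include the rows of (3.2), and so

$$\dim H_L=(n+m+|L|)-(|L|+m)=n.$$

Their independence also yields a direction $(d,\delta)$ parallel to $H_L$ with $a_id=-1$ for $i\in I_0$ and $b_jd=-1$ for $j\in J_0\setminus L$. A short step from $(z_0,\lambda_0)$ in this direction makes every inequality in (3.3) strict. Hence $\dim\Pi_L=n$.

Finally, $z$ determines $\lambda$ in (3.2), because the vectors $b_j^2$, $j\in L$, are independent. The projection is thus injective on the affine space $H_L$, and $F_L$ is a polyhedron of dimension $n$. □

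**Remark 3.** If all entries of $A,B,C$ are frozen, then every minor of $M$ is a constant or a linear form in $(\alpha,\beta,\gamma)$. So, for *every* choice of $A,B,C$, the conclusion of Theorem 2 holds for all right-hand sides outside finitely many hyperplanes. Freezing only $C=0$ gives the conclusion for the linear bilevel problems studied in [13]. These form a set of measure zero in the full data space, so the statement in [1] does not cover them.

**Remark 4.** The use of Carathéodory's theorem and the step that makes the inequalities strict come from [1]. There the dimension is bounded from above and from below separately, and the projection is handled by eliminating the multipliers. Each stage has its own generic rank assertion. These assertions need care, since $b_j^2$ occurs both in a row and in a column of the matrices concerned. Lemma 2 avoids this issue because it uses only the freedom of the right-hand sides, and our treatment of the projection needs no genericity at all.

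## CONCLUSION

Under the hypotheses of Theorem 1, an unsolvable equilibrium constraint would produce a compactly supported smooth mapping whose Jacobian determinant has a negative integral. Integration by parts excludes this. For a linear ECOP, the generic dimension of the feasible set follows from one bordered determinant, and perturbing the right-hand sides is enough.

## APPENDIX A

**Definition A.1.** A function $\psi:C\to\mathbb{R}$ on a closed set $C\subseteq\mathbb{R}^m$ is *upper semicontinuous* if $\{y\in C:\psi(y)\ge t\}$ is closed for every $t\in\mathbb{R}$.

**Definition A.2.** A function $\psi:C\times C\to\mathbb{R}$ is *properly quasimonotone* on the convex set $C$ if $\max_{v\in T}\psi(y,v)\ge0$ for every nonempty finite $T\subseteq C$ and every $y$ in the convex hull of $T$.

The following facts are standard. We recall their proofs for completeness.

**Fact A.1** (partition of unity). *Let a family of open sets cover the nonempty compact set $D\subseteq\mathbb{R}^m$. Then there are members $U_1,\dots,U_k$ of the family, not necessarily distinct, and smooth functions $w_i\ge0$ with compact support in $U_i$, such that $\sum_iw_i\le1$ on $\mathbb{R}^m$, with equality on $D$.*

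*Proof* (cf. [11, Theorem 10.8]). For each point of $D$, take a smooth bump function with values in $[0,1]$ that equals $1$ near the point and has compact support in a member of the family. By compactness, finitely many of these satisfy $\prod_i(1-\psi_i)=0$ on $D$. Put $w_i:=\psi_i\prod_{j<i}(1-\psi_j)$. Then $\sum_iw_i=1-\prod_i(1-\psi_i)$. □

**Fact A.2.** *The zero set of a nonzero real polynomial is closed and has measure zero.*

*Proof.* Closedness follows from continuity. View the polynomial as a polynomial in its last variable. By induction on the number of variables, its leading coefficient is nonzero for almost all values of the other variables. For these values there are finitely many roots, and Fubini's theorem applies. □

**Fact A.3** (Carathéodory). *A nonnegative combination of finitely many vectors is a combination, with positive coefficients, of a linearly independent (possibly empty) subfamily.*

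*Proof.* Take a nonnegative representation with the fewest terms. If its vectors were dependent, subtracting a suitable multiple of a linear relation would remove a term and keep all coefficients nonnegative. □
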